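# When Does the Goldman–Tucker Theorem Hold for a Sum of Euclidean Norms?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of Euclidean norms under linear equality constraints, and ask which coefficient matrices give a strictly complementary optimal pair for every data vector, as in linear programming. We answer this completely under a rank condition satisfied by all vector-valued and all complex problems. Under that condition, the property holds if and only if the dual feasible set is, in suitable coordinates, defined by one unit ball constraint for each clique of a cograph. Two equivalent conditions are that the optimal value has a closed form built from sums and Euclidean lengths, and that the polar of the dual feasible set is a spectrahedron. Under the same condition, we determine when the exceptional data have codimension at least two. Without the rank condition, we settle the case in which the optimal residual is always unique, which covers almost all weights.

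**Key Words.** sum of norms, strict complementarity, duality, cograph, exposed face, spectrahedron

**AMS(MOS) subject classifications.** 90C46, 90C25, 52A20, 05C75.

## 1 Introduction

We are concerned with the problem

$$\min\ \sum_{i=1}^m\|a_i-A_i^Tx\|\quad\text{s.t.}\quad B_e^Tx=0, \tag{1.1}$$

where $a_i\in\Re^d$, $A_i\in\Re^{n\times d}$ and $B_e\in\Re^{n\times l}$. A nonzero right-hand side in a consistent constraint can be removed by translating $x$. Write $M=\{1,\dots,m\}$, $a=(a_1;\cdots;a_m)$, $A_J=[A_i,\ i\in J]$ and $A=A_M$. The dual problem is

$$\max\ a^Ty\quad\text{s.t.}\quad y\in L:=\{y:Ay\in\operatorname{range}B_e\},\quad \|y_i\|\le1,\ i\in M. \tag{1.2}$$

An optimal pair $(x,y)$ is *strictly complementary* if $\|y_i\|<1$ for every $i$ with $a_i=A_i^Tx$.

The quadratic convergence results of Overton [11], Calamai and Conn [5], and Qi and Zhou [15] assume strict complementarity. Zhou, Toh and Sun [21] developed a duality theory for this problem parallel to that of linear programming. They also noted that many instances are not strictly complementary, and gave Newton methods that do not need the assumption.

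These two observations suggest a question. For $d=1$, problem (1.1) is a linear program, and the Goldman–Tucker theorem [8] supplies a strictly complementary pair. Say that (1.1) has the *GT property* if, with $A$ and $B_e$ fixed, such a pair exists for every $a\in\Re^{md}$. *Which problems other than linear programs have the GT property?*

We answer this under either of the following assumptions.

**(A1)** For all $J\subset M$ and $i\notin J$, $\ \operatorname{rank}[B_e,A_J,A_i]-\operatorname{rank}[B_e,A_J]\ne d-1$.

**(A2)** For every $a$, the optimal residual $a-A^Tx$ is unique.

Assumption (A1) excludes one-dimensional pieces of the kind found in linear programs. It holds whenever $d$ and all these ranks have a common divisor greater than one. It therefore holds for complex problems written in real form, and for vector-valued problems, in which $A_i=\hat A_i\otimes I_p$ and $B_e=\hat B_e\otimes I_p$ with $p\ge2$. The matrices of Euclidean location problems in dimension at least two are of this kind. Assumption (A2) holds for arbitrary matrices once the terms of (1.1) are multiplied by almost any positive weights.

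Our main result is Theorem 4.1. Under (A1), the GT property holds exactly when the feasible set of (1.2) is linearly isomorphic to

$$K_G=\Big\{z\in\Re^r:\ \sum_{v\in S}z_v^2\le1\ \text{ for every clique } S \text{ of } G\Big\} \tag{1.3}$$

for a *cograph* $G$ on $\{1,\dots,r\}$, that is, a graph with no induced path on four vertices. No coordinate or graph structure is assumed in (1.1). Both are forced by strict complementarity. The optimal value then has a closed form, so under (A1) every family without such a formula contains instances with no strictly complementary pair.

Strict complementarity is known to be generic in conic programming [1, 13]. Peña and Roshchina [14] extended the Goldman–Tucker partition to conic systems, and Pataki [12] studied strict complementarity of individual semidefinite programs. The closest work is that of de Carli Silva and Tunçel [6, 7]. They expressed strict complementarity through normal cones, related its validity for all objectives to facial exposedness of the polar body, and analyzed its failure for the MaxCut relaxation. On the geometric side, Nash, Pir, Sottile and Ying [9] described the faces of the convex hull of two circles in $\Re^3$ and studied when it is a spectrahedron. Under (A1), Theorem 4.1 decides both facial exposedness and spectrahedrality for the convex hull of any number of concentric ellipsoids in any dimension. We use the normal cone criterion of [6] and Ramana's normal form for polyhedral spectrahedra [16], in the form given in [3].

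Section 2 reformulates the question. Section 3 determines when the exceptional data have codimension at least two, and section 4 determines when there are none. Section 5 treats assumption (A2). Examples are given in section 6, and concluding remarks in section 7.

### 1.1 Notation and Terminology

We write $\operatorname{ri}$ for relative interior and $\mathrm{Id}$ for an identity matrix. For a symmetric matrix $D$ and a subspace $T$, $D|_T$ is the quadratic form of $D$ restricted to $T$. A *spectrahedron* is the solution set of a linear matrix inequality.

We use standard properties of semialgebraic sets and their dimension [4]. In particular, a semialgebraic map is smooth on a dense open set, and a closed semialgebraic set of codimension at least two does not disconnect $\Re^r$.

## 2 Reformulation

The case $L=\{0\}$ is trivial, so let $r=\dim L\ge1$. Let the columns of $Z=(Z_1;\cdots;Z_m)$ form a basis of $L$, and put

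$$y=Zz,\qquad c=Z^Ta,\qquad Q_i=Z_i^TZ_i,\qquad q_i(z)=z^TQ_iz.$$

For $I\subseteq M$ define

$$K_I=\{z:q_i(z)\le1,\ i\in I\},\qquad W_I=\bigcap_{i\in I}\ker Q_i,\qquad E_I=W_I^\perp,$$

and let $h_I$ be the support function of $K_I$. Write $K=K_M$ and $h=h_M$. Since $W_M=\{0\}$, the set $K$ is compact. Problem (1.2) maximizes $c^Tz$ over $K$, and its value is $h(c)$.

For $z\in K$, let $I(z)=\{i:q_i(z)=1\}$. By Slater's condition, the normal cone of $K$ at $z$ is

$$N(z)=\operatorname{cone}\{Q_iz:i\in I(z)\}.$$

Define the semialgebraic sets

$$\mathcal F=\Re^r\setminus\bigcup_{z\in K}\operatorname{ri}N(z),\qquad \mathcal A=\bigcup\{E_I:E_I\ne\Re^r\}.$$

**Lemma 2.1** *(i) A strictly complementary pair exists for $a$ if and only if $c\notin\mathcal F$.*

*(ii) Let $z\in K$ and $c=Qz$, where $Q=\sum_{i\in I(z)}\lambda_iQ_i$ and $\lambda\ge0$. Then every maximizer for $c$ lies in $z+\ker Q$. If $c\notin\mathcal A$, then $Q\succ0$, so there is a unique maximizer $z(c)=\nabla h(c)$.*

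**Proof.** A vector $s$ is the residual of a feasible $x$ if and only if $Z^Ts=c$. In that case the duality gap at $z\in K$ is $\sum_i(\|s_i\|-s_i^TZ_iz)$. It vanishes exactly when $s_i=\lambda_iZ_iz$, with $\lambda\ge0$ supported in $I(z)$. Optimal pairs therefore correspond to representations $c=\sum_{i\in I(z)}\lambda_iQ_iz$. Strict complementarity means that all these $\lambda_i$ are positive, and such combinations form $\operatorname{ri}N(z)$. This proves (i).

For $z'\in K$ we have $z'^TQz'\le z^TQz$, and hence

$$2c^Tz'\le 2c^Tz-(z'-z)^TQ(z'-z).$$

Finally, $\operatorname{range}Q$ contains $c$ and is one of the spaces $E_I$. This proves (ii). ∎

Thus the GT property says that $\mathcal F=\emptyset$, and it depends only on $K$ up to linear isomorphism. The exceptional vectors $a$ form a set of the same codimension as $\mathcal F$.

With $J=M\setminus I$ we have $\dim W_I=d|J|+\operatorname{rank}B_e-\operatorname{rank}[B_e,A_J]$. Adding indices one at a time shows that (A1) is equivalent to

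$$\dim W_J-\dim W_I\ne1\qquad\text{for all }J\subseteq I\subseteq M. \tag{2.1}$$

On $E_i=\operatorname{range}Q_i$, the function $h_i(c)=(c^TQ_i^+c)^{1/2}$ is a Euclidean norm. Denote its inner product by $\langle\cdot,\cdot\rangle_i$. Then $Q_i=\sum ee^T$, where $e$ runs through any $h_i$-orthonormal basis of $E_i$. Duality gives

$$h_I(c)=\min\Big\{\sum_{i\in I}h_i(c_i):\ c=\sum_{i\in I}c_i,\ c_i\in E_i\Big\},\qquad c\in E_I. \tag{2.2}$$

These notions make sense for any finite family of positive semidefinite matrices with positive definite sum. We call such a family a *system*.

## 3 Exceptional Sets of Codimension at Least Two

In this section we consider a system in which no $W_I$ has dimension one. This condition follows from (2.1), and it gives $\dim\mathcal A\le r-2$.

Call $I$ *saturated* if

- $W_I=\{0\}$;
- the equations $q_i(z)=1$, $i\in I$, have a common solution;
- every matrix on the relative boundary of $\mathcal C=\operatorname{cone}\{Q_i:i\in I\}$ is singular.

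Call $I$ *generic* if $I=I(z(c))$ for all $c$ in some nonempty open subset of $\Re^r\setminus\mathcal A$. By semialgebraicity, these open subsets have dense union.

Let $I$ be saturated and $\mathcal V=\operatorname{span}\mathcal C$. The second condition gives a linear function $\tau$ on $\mathcal V$ with $\tau(Q_i)=1$ for $i\in I$. Matrices in $\operatorname{ri}\mathcal C$ are positive definite, so we may choose coordinates with $\mathrm{Id}\in\operatorname{ri}\mathcal C$. We identify a face of $\mathcal C$ with the set of indices of its generators. For a facet $F$, let $P_F$ be the orthogonal projection onto $W_F$. Let $\ell_F$ be the linear function on $\mathcal V$ that vanishes on $F$ and has $\ell_F(\mathrm{Id})=1$.

Parts (i) and (ii) of the next lemma are known facts about spectrahedra [3, 16, 17]. They do not use the standing assumption of this section.

**Lemma 3.1** *Let $I$ be saturated.*

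*(i) The spaces $W_F$ of the facets are nonzero and mutually orthogonal, and $Dw=\ell_F(D)w$ for $D\in\mathcal V$, $w\in W_F$.*

*(ii) $\mathcal C=\{D\in\mathcal V:D\succeq0\}$, and each face $F$ equals $\{D\in\mathcal C:\operatorname{range}D\subseteq E_F\}$. In particular, a nonzero face $F$ is saturated as a system on $E_F$.*

*(iii) The set*

$$\mathcal M=\{z:\ q_i(z)=1\text{ for }i\in I,\ \ P_Fz\ne0\text{ for all facets }F\}$$

*is a manifold with tangent spaces $T_z=(\mathcal Vz)^\perp$. It is invariant under rotations of each $W_F$, and each of its nonempty open subsets spans $\Re^r$. For $z\in\mathcal M$, the map $D\mapsto Dz$ is injective on $\mathcal V$.*

*(iv) For $c\notin\mathcal A$, the maximizer $z$ over $K_I$ lies in $\mathcal M$, and $c=Qz$ with $Q\in\operatorname{ri}\mathcal C$. The function $h_I$ is analytic off $\mathcal A$. If the columns of $Y$ form a basis of $T_z$, then*

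$$\nabla^2h_I(c)=Y(Y^TQY)^{-1}Y^T. \tag{3.1}$$

**Proof.** (i) The space $W_F$ is the kernel of any matrix in $\operatorname{ri}F$, so it is nonzero. The matrix $D-\ell_F(D)\mathrm{Id}$ lies in $\operatorname{span}F$ and annihilates $W_F$. The functions $\ell_F$ are distinct, so these eigenspaces are orthogonal.

(ii) If $D\in\mathcal V$ and $D\succeq0$, then all $\ell_F(D)\ge0$ by (i), so $D\in\mathcal C$. Let $D_0\in\operatorname{ri}F$, and let $D\in\mathcal C$ have range in $E_F$. Then $D_0-\varepsilon D\succeq0$ for small $\varepsilon>0$. This matrix lies in $\mathcal C$, and so $D\in F$.

(iii) If $Dz$ is orthogonal to all $W_F$, then all $\ell_F(D)=0$, and $D=0$ because $\mathcal C$ is pointed. This proves injectivity and the identity $T_z+\sum_FW_F=\Re^r$. The equations $z^TDz=\tau(D)$, with $D$ in a basis of $\mathcal V$, therefore have independent gradients. Invariance follows from (i). Since $\dim W_F\ge2$, a neighborhood of $z$ in $\mathcal M$ contains a piece of a sphere that affinely spans $z+W_F$. The span of this neighborhood thus contains $T_z$ and every $W_F$.

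(iv) By Lemma 2.1, $c=Qz$ with $Q\succ0$, so $Q\in\operatorname{ri}\mathcal C$. The linear function $\tau(D)-z^TDz$ is nonnegative on $\mathcal C$ and vanishes at $Q$. Hence it vanishes identically. Also $\ell_F(Q)P_Fz=P_Fc\ne0$, so $z\in\mathcal M$.

Linearizing the equations $Qz=c$ and $z^TDz=\tau(D)$, $D\in\mathcal V$, gives

$$Q\dot z+\dot Qz=\dot c,\qquad \dot z\in T_z,\qquad \dot Q\in\mathcal V.$$

This system has a unique solution, with $\dot z=Y(Y^TQY)^{-1}Y^T\dot c$. The analytic implicit function theorem completes the proof. ∎

**Lemma 3.2** *If $\dim\mathcal F\le r-2$, then every generic set is saturated.*

**Proof.** Let $I=I(z(c))$ on an open set $U$ disjoint from $\mathcal A$. The first two conditions for saturation are clear. Shrink $U$ to a ball on which

- $z(\cdot)$ is smooth and has constant rank;
- $k=\dim N(z(c))$ is constant;
- the index sets $J\subset I$ of the facets of the pointed cone $N(z(c))$ are constant.

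The fiber of $z(\cdot)$ over $z$ is $U\cap N(z)$, which has dimension $k$. After a further shrinking, $\Sigma=z(U)$ is a manifold of dimension $r-k$. Since $q_i=1$ on $\Sigma$ for $i\in I$, its tangent space is $T_z=N(z)^\perp$.

We first show that $W_J\neq\{0\}$ for each facet $J$. Suppose not, and take $z\in\Sigma$ and $c$ in the relative interior of that facet of $N(z)$. By Lemma 2.1(ii), $z$ is the only maximizer for $c$, and so $c\in\mathcal F$. These pairs $(z,c)$ form a semialgebraic set of dimension $(r-k)+(k-1)$ that projects injectively into $\mathcal F$. This contradicts $\dim\mathcal F\le r-2$.

Next, the closed set $\{z\in\Sigma:W_J\subseteq T_z\}$ has empty interior in $\Sigma$. Otherwise we could differentiate $w^TQ_iz=0$ in the tangent direction $w\in W_J$ and obtain $q_i(w)=0$ for all $i\in I$, forcing $w=0$. Remove these sets from $\Sigma$.

The vectors of $\operatorname{span}N(z)$ orthogonal to $W_J$ are now exactly those in the span of facet $J$. It follows that $T_z\cap W_J$ is a hyperplane of $W_J$. Since the spans of the facets meet only in $0$, we also have

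$$T_z+\sum_JW_J=\Re^r. \tag{3.2}$$

The map $\Sigma\to\Re^r/W_J$ has constant rank. Its fiber $\Sigma\cap(z+W_J)$ therefore has dimension $\dim W_J-1\ge1$. Let $\bar Q\succ0$ be the average of the $Q_i$, $i\in I$, and let $\bar q$ be its quadratic form. The fiber is an open piece of the ellipsoid $\{\bar q=1\}$ in $z+W_J$. Hence $\operatorname{span}\Sigma$ contains $W_J$, and (3.2) shows that $\Sigma$ spans $\Re^r$.

A polynomial of degree at most two that vanishes on such a piece is a multiple of $\bar q-1$. Thus, for $i\in I$,

$$q_i-1=\beta_{iJ}(\bar q-1)\quad\text{on }z+W_J.$$

The quadratic terms show that $\beta_{iJ}$ does not depend on $z$. The linear terms give $z^T(Q_i-\beta_{iJ}\bar Q)w=0$ for $z\in\Sigma$ and $w\in W_J$. Consequently,

$$Q_iw=\beta_{iJ}\bar Qw,\qquad w\in W_J. \tag{3.3}$$

Fix $z_0\in\Sigma$, and suppose that $D=\sum_{i\in I}\mu_iQ_i$ satisfies $Dz_0=0$. Since $W_J\not\subseteq T_{z_0}$, (3.3) gives a vector $w\in W_J$ with $z_0^T\bar Qw\ne0$. Therefore $\sum_i\mu_i\beta_{iJ}=0$, and $D$ annihilates every $W_J$. For each $z\in\Sigma$, the vector $Dz$ is then orthogonal to all the spaces in (3.2), so $Dz=0$. As $\Sigma$ spans $\Re^r$, we get $D=0$.

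Thus $D\mapsto Dz_0$ is a linear isomorphism from $\operatorname{cone}\{Q_i:i\in I\}$ onto $N(z_0)$. The facets of the former cone have the nonzero common kernels $W_J$, so $I$ is saturated. ∎

**Lemma 3.3** *If every generic set is saturated, then $K=K_I$ for every generic $I$.*

**Proof.** We have $h\le h_I$, with equality on the open set belonging to $I$. By density and continuity, $h$ is the minimum of the functions $h_I$ with $I$ generic. These functions are analytic on the connected set $\Re^r\setminus\mathcal A$. Suppose that they are not all equal.

*Step 1: two of the functions agree to second order on a hypersurface.* Each of the distinct functions is the strict minimum on a nonempty open set. The complement of the union of these sets is semialgebraic and nowhere dense. Outside a closed set of codimension at least two containing $\mathcal A$, this complement is a smooth hypersurface. That closed set does not disconnect $\Re^r$. Hence there is a piece $H$ of the hypersurface with

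$$h=h_I<h_{I'}\ \text{ on one side},\qquad h=h_{I'}<h_I\ \text{ on the other}.$$

On $H$, both gradients equal $\nabla h$. The Hessian of $h_I-h_{I'}$ on $H$ is therefore a multiple of the square of the normal to $H$. Since $h_I-h_{I'}$ changes sign, this multiple is zero.

*Step 2: the generators can be matched.* We use the notation of Lemma 3.1 for $I$, and primes for $I'$. For $c\in H$, write $c=Qz=Q'z$. By (3.1),

$$\mathcal Vz=\mathcal V'z,\qquad Q|_{T_z}=Q'|_{T_z}.$$

Define an isomorphism $\Lambda_z:\mathcal V\to\mathcal V'$ by $\Lambda_z(D)z=Dz$. If $D$ is near $Q$, then $z$ is the maximizer for $Dz$ over both $K_I$ and $K_{I'}$. Hence $Dz\in H$, and

$$\Lambda_z(D)|_{T_z}=D|_{T_z}. \tag{3.4}$$

By linearity, (3.4) holds for all $D\in\mathcal V$. We have also shown that $\mathcal Vz=\ker\nabla^2h_I(c)$ is tangent to $H$. After shrinking $H$, the set $\Gamma=\nabla h_I(H)$ is therefore a connected hypersurface of $\mathcal M$.

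The space $T_z$ contains $W_F\cap z^\perp\ne\{0\}$ for each facet $F$. So a matrix $D\in\mathcal V$ lies in $\mathcal C$ if and only if $D|_{T_z}\succeq0$. The same criterion holds for $\mathcal C'$, and (3.4) gives $\Lambda_z(\mathcal C)=\mathcal C'$. Since $\Lambda_z$ preserves $z^TDz$, it maps the vertices of $\operatorname{conv}\{Q_i:i\in I\}$ bijectively to those of $\operatorname{conv}\{Q_i:i\in I'\}$. By continuity, this bijection is constant on $\Gamma$.

Let $\Delta$ be the difference of two matched vertices. Then

$$\Delta z=0,\qquad \Delta|_{T_z}=0\qquad\text{for all }z\in\Gamma. \tag{3.5}$$

*Step 3: $\Delta=0$.* Suppose otherwise. Then $\ker\Delta+T_z\ne\Re^r$ for $z\in\Gamma$, so $W_F\not\subseteq\ker\Delta$ for some facet $F$.

If the infinitesimal rotations of $W_F$ were everywhere tangent to $\Gamma$, then $\Gamma$ would contain a piece of a sphere spanning $z+W_F$. This would give $W_F\subseteq\ker\Delta$. Hence rotating $\Gamma$ sweeps out a set with nonempty interior in $\mathcal M$. That set lies in $\ker\Delta+W_F$, which therefore equals $\Re^r$ by Lemma 3.1(iii). It follows that $\Delta|_{W_F}\ne0$.

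By (3.5), this form vanishes on the hyperplanes $W_F\cap z^\perp$, $z\in\Gamma$. A nonzero quadratic form vanishes on at most two hyperplanes. Since $\Gamma$ is connected, $P_Fz$ stays on one line $\Re e$. The set $\{z\in\mathcal M:P_Fz\in\Re e\}$ is a submanifold of codimension $\dim W_F-1\geq1$, so $\Gamma$ is open in it. This set is invariant under rotations of $W_{F'}$ for each facet $F'\ne F$. Hence all these $W_{F'}$ lie in $\ker\Delta$.

Now let $z\in\Gamma$. A vector orthogonal to $T_z+\ker\Delta$ has the form $Dz$ with $D\in\mathcal V$, where $\ell_{F'}(D)=0$ for $F'\neq F$ and $\tau(D)=z^TDz=0$. One of $\pm D$ then lies in $\mathcal C$. Since $\tau$ is positive on $\mathcal C\setminus\{0\}$, we get $D=0$. Thus $T_z+\ker\Delta=\Re^r$, a contradiction.

The two polytopes therefore coincide, and $h_I=h_{I'}$. This contradicts Step 1 and proves the lemma. ∎

**Theorem 3.1** *Suppose that no $W_I$ has dimension one, as is the case under **(A1)**. Then $\dim\mathcal F\le r-2$ if and only if $K=K_I$ for a saturated set $I$. In that case $\mathcal F\subseteq\mathcal A$, and $K=K_I$ for every generic $I$.*

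**Proof.** Necessity and the last assertion follow from Lemmas 3.2 and 3.3. If $K=K_I$ with $I$ saturated, then Lemma 3.1(iv) gives $c\in\operatorname{ri}N(z(c))$ for every $c\notin\mathcal A$. ∎

## 4 The Classification

Call a system $\{Q_i:i\in I\}$ *reduced* if it satisfies (2.1), has $\mathcal F=\emptyset$, the whole index set $I$ is saturated, and the $Q_i$ are the distinct vertices of $\Phi=\operatorname{conv}\{Q_i:i\in I\}$. By Theorem 3.1, (A1) and the GT property imply that $K$ is defined by a reduced subsystem. The nonempty faces of $\Phi$ correspond to the nonzero faces of $\mathcal C$.

**Lemma 4.1** *For a reduced system and a nonempty face $\Psi$ of $\Phi$, the following hold.*

*(i) $\Psi$ is a reduced system on $E_\Psi$, and $h=h_\Psi$ on $E_\Psi$.*

*(ii) If $c'+c''\in E_\Psi$ and $h(c'+c'')=h(c')+h(c'')$, then $c',c''\in E_\Psi$.*

**Proof.** By induction along a chain of faces, it suffices to treat a facet $\Psi=F$. Put $\Pi=\mathrm{Id}-P_F$. Lemma 3.1(i) gives

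$$q_i(\Pi z)=q_i(z)-\ell_F(Q_i)\|P_Fz\|^2.$$

Hence $K':=\Pi K$ equals $K\cap E_F$. It is defined by the restrictions of all the $q_i$ to $E_F$, and its support function is $h|_{E_F}$.

The normal cone of $K'$ at $\Pi z$, taken in $E_F$, is $N(z)\cap E_F$. A point of $E_F\cap\operatorname{ri}N(z)$ lies in the relative interior of this intersection [18, Corollary 6.5.1]. So $K'$ has no exceptional objectives.

The common kernels of the restricted system are the spaces $W_J\cap E_F$. Their dimension is $\dim W_J-\dim W_F$ if $J\subseteq F$, and $\dim W_J$ otherwise. By (2.1), it is never one. Thus Theorem 3.1 applies to $K'$.

Take $z\in\mathcal M$. The point $\Pi z$ has active set $F$, and it is the unique maximizer over $K'$ for $\sum_{i\in F}Q_iz$. For nearby objectives the maximizers are near $\Pi z$, so their active sets lie in $F$. Some generic set of the restricted system is therefore contained in $F$. By Theorem 3.1, the constraints in $F$ already define $K'$. Together with Lemma 3.1(ii), this proves (i).

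Since $\Pi$ commutes with $Q_i$, it acts on $(E_i,h_i)$ as an orthogonal projection. Applying it to an optimal decomposition in (2.2) shows that $h(\Pi c)<h(c)$ whenever $c\notin E_F$. Part (ii) now follows from $h(c'+c'')\le h(\Pi c')+h(\Pi c'')$. ∎

In particular, $h=h_i$ on each $E_i$. If $F$ is a facet and $i\notin F$, then $W_F\subseteq E_i$, and $h(w)^2=\|w\|^2/\ell_F(Q_i)$ for $w\in W_F$. Hence

$$\ell_F\text{ takes the same value at all vertices outside }F. \tag{4.1}$$

**Lemma 4.2** *For a reduced system, a vertex $j$ and a nonempty face $\Psi$, there is a vertex $l\in\Psi$ with $E_j\cap E_\Psi\subseteq E_l$.*

**Proof.** Let $0\ne c\in E_j\cap E_\Psi$. By Lemma 4.1(i) and (2.2), we can write $c=\sum_{l\in\Psi}c_l$ with $c_l\in E_l$ and $h(c)=\sum_lh(c_l)$. Lemma 4.1(ii), applied to the face $\{j\}$, gives $c_l\in E_j$. The norm $h$ is Euclidean on $E_j$, so each $c_l$ is a multiple of $c$. Thus $c\in E_l$ for some $l\in\Psi$. The lemma follows because a real vector space is not a finite union of proper subspaces. ∎

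**Proposition 4.1** *For a reduced system, there are a basis $e_1,\dots,e_r$ of $\Re^r$ and sets $S_i\subseteq\{1,\dots,r\}$ such that*

$$Q_i=\sum_{v\in S_i}e_ve_v^T,\qquad i\in I. \tag{4.2}$$

**Proof.** We use induction on $\dim\Phi$, the case of a single vertex being clear. By Lemma 4.1, we may assume that each proper face $\Psi$ has such a basis of $E_\Psi$. Write $E_{ij}=E_i\cap E_j$.

Choose a facet $F$ and a vertex $i\notin F$. Lemma 4.2 gives $j\in F$ with $E_i\cap E_F=E_{ij}$. Then $E_i=W_F\oplus E_{ij}$. Since $h_i=h_j$ on $E_{ij}$, we can write

$$Q_i=\ell_F(Q_i)P_F+R,\qquad Q_j=R+R'.$$

Here $R,R'\succeq0$, the range of $R$ is $E_{ij}$, and the range of $R'$ is its orthogonal complement in $(E_j,h_j)$.

We claim that, for every $k\in F$, the orthogonal projections of $(E_j,h_j)$ onto $E_{ij}$ and $E_{jk}$ commute. We may assume $k\ne j$. Then $E_j\ne E_F$ by Lemma 3.1(ii), so $Q_i+Q_j$ is singular, and $i,j$ lie in a proper face. There are two cases.

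*Case 1: no facet contains both $i$ and $k$.* By (4.1), every facet function is nonnegative at $Q_i+Q_k-Q_j$. This matrix is therefore positive semidefinite. Restricting to $E_F$ gives $Q_k\succeq R'$. Thus $E_{jk}$ contains the orthogonal complement of $E_{ij}$ in $E_j$, and the claim follows.

*Case 2: every two of $i,j,k$ lie in a proper face.* Let $X_{ij}$ be the orthogonal complement of $E_i\cap E_j\cap E_k$ in $(E_{ij},h)$, and define $X_{jk}$ and $X_{ik}$ likewise. Put

$$\gamma_j=\max\{\langle u,v\rangle_j:\ u\in X_{ij},\ v\in X_{jk},\ h(u)\le1,\ h(v)\le1\},$$

and define $\gamma_i$ and $\gamma_k$ symmetrically. These numbers lie in $[0,1)$, because any two of the three spaces meet only in $0$.

Let $\Psi$ be a proper face containing $i$ and $k$. Give $E_\Psi$ the inner product in which its basis from the induction hypothesis is orthonormal. This inner product restricts to $\langle\cdot,\cdot\rangle_l$ on $E_l$ for every $l\in\Psi$. By Lemma 4.2, one such $E_l$ contains $E_{ij}+E_{jk}$, and $h_l=h=h_j$ on this sum. Hence, for $u,v$ as above,

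$$\langle u,v\rangle_j=\langle u,v\rangle=\langle Pu,Pv\rangle,$$

where $P$ is the orthogonal projection of $E_\Psi$ onto $E_{ik}$. The second equality holds because $E_i$ and $E_k$ are coordinate subspaces.

The vectors $Pu$ and $Pv$ lie in $X_{ik}$ and have norms at most $\gamma_i$ and $\gamma_k$, respectively. So $\gamma_j\le\gamma_i\gamma_k$. By symmetry, the largest of the three numbers is at most its own square. All three are therefore zero, which proves the claim.

Now take a basis of $E_F$ satisfying (4.2) for $F$. Put two basis vectors in the same class if their indices belong to the same sets $S_k$, $k\in F$. The projection of $E_j$ onto the span of a class in $S_j$ is a product of projections onto the spaces $E_{jk}$ and their complements. By the claim, $E_{ij}$ is the sum of its intersections with these spans.

An orthogonal change of basis within each class preserves (4.2) for $F$. We may thus assume that $E_{ij}$ is spanned by basis vectors. Adjoin an $h_i$-orthonormal basis of $W_F$. Then (4.2) holds for $F\cup\{i\}$, and $h(e_v)=1$ for all $v$.

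The matrices indexed by $F\cup\{i\}$ span $\mathcal V$. Every vertex therefore has the form $Q_l=\sum_v\alpha_ve_ve_v^T$ with $\alpha_v\ge0$. If $\alpha_v>0$, then $1=h(e_v)=h_l(e_v)=\alpha_v^{-1/2}$. This proves (4.2). ∎

**Proposition 4.2** *The set $K$ of a reduced system is linearly isomorphic to $K_G$ for a cograph $G$.*

**Proof.** Use the coordinates $e_v^Tz$ from Proposition 4.1, and identify $\Phi$ with the convex hull of the incidence vectors $\alpha$ of the sets $S_i$. Join two indices in $G$ if some $S_i$ contains both.

Given $i,j,k$, apply Lemma 4.2 to $j$ and the smallest face containing $i$ and $k$. We obtain a vertex $l$ such that

(a) $S_l\supseteq S_j\cap(S_i\cup S_k)$;

(b) every inequality valid on $\Phi$ and tight at $i$ and $k$ is tight at $l$.

Applying (b) to $\alpha_v\le1$ gives $S_l\supseteq S_i\cap S_k$. So $S_l$ contains every index that belongs to at least two of $S_i,S_j,S_k$. This is Gilmore's condition [2], and it implies that every clique lies in some $S_l$. Indeed, this is clear for cliques of size at most two. For a larger clique, delete each of three different elements in turn and use induction. Hence $K=K_G$ in these coordinates.

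Suppose that $s,t,u,v$, in this order, form an induced path. Choose $S_i\supseteq\{s,t\}$, $S_j\supseteq\{t,u\}$ and $S_k\supseteq\{u,v\}$. The inequality $\alpha_s+\alpha_v\le1$ is valid on $\Phi$ and tight at $i$ and $k$. By (a) and (b), $S_l$ contains $t$, $u$, and one of $s,v$. The path then has a chord, a contradiction. ∎

**Theorem 4.1** *Under **(A1)**, the following are equivalent.*

*(i) Problem (1.1) has a strictly complementary optimal pair for every $a$.*

*(ii) The feasible set of (1.2) is linearly isomorphic to $K_G$ for a cograph $G$.*

*(iii) For some basis of $L$, the optimal value is obtained from $|c_1|,\dots,|c_r|$, each used once, by the operations $\alpha+\beta$ and $\sqrt{\alpha^2+\beta^2}$. Here $c_1,\dots,c_r$ are the coordinates of $Z^Ta$.*

*(iv) The polar body $K^\circ=\operatorname{conv}\bigcup_i\{c\in E_i:h_i(c)\le1\}$ is a spectrahedron.*

*(v) Every face of $K^\circ$ is exposed.*

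*The implications (ii)⇒(iii)⇒(iv)⇒(v)⇒(i) hold without **(A1)**.*

**Proof.** (i)⇒(ii) follows from Theorem 3.1 and Proposition 4.2.

(ii)⇒(iii). A cograph with more than one vertex is the disjoint union or the join of two smaller cographs [19]. For a disjoint union, $K_G$ is a product, and the support functions add. For a join, the squared gauges add, and hence so do the squared support functions.

(iii)⇒(iv). We construct a symmetric matrix $X(c)$, linear in $c$, whose largest eigenvalue is $h(c)$. Its smallest eigenvalue is then $-h(-c)=-h(c)$. For $|c_v|$, take $\operatorname{diag}(c_v,-c_v)$. Given matrices $X_1$ and $X_2$ for two subformulas, use

$$X_1\otimes\mathrm{Id}+\mathrm{Id}\otimes X_2\qquad\text{or}\qquad\begin{pmatrix}X_1\otimes\mathrm{Id}&\mathrm{Id}\otimes X_2\\ \mathrm{Id}\otimes X_2&-X_1\otimes\mathrm{Id}\end{pmatrix}.$$

The first is the tensor sum used in [10]. The eigenvalues are $\alpha+\beta$ in the first case and $\pm\sqrt{\alpha^2+\beta^2}$ in the second, where $\alpha,\beta$ run through the eigenvalues of $X_1,X_2$. Thus $K^\circ=\{c:\mathrm{Id}-X(c)\succeq0\}$.

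(iv)⇒(v). Every face of a spectrahedron is exposed [17].

(v)⇒(i). This is the observation of [6]. A vector $c$ with $h(c)=1$ lies in the relative interior of a proper face of $K^\circ$. This face is exposed by some $z\in K$, and it generates the cone $N(z)$. So $c\in\operatorname{ri}N(z)$. Other nonzero $c$ follow by scaling, and for $c=0$ we take $z=0$. ∎

**Remark 1.** Every cograph occurs in (ii). Let $Z_i$ select the coordinates of its $i$th maximal clique, padded with zero rows, and choose $A$ with kernel $\operatorname{range}Z$. If each vertex is first replaced by two adjacent twins, then (A1) holds as well.

**Remark 2.** Suppose that inequalities $B^Tx\ge b$ are added and that $A$ has full row rank, as in [21]. For given $a$, we can choose $b$ so that the inequalities are slack on the bounded solution set of (1.1). Under (A1), condition (ii) is therefore necessary for strict complementarity to hold for all feasible data $(a,b)$.

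## 5 Problems with Unique Residuals

In this section we drop (A1). If the $i$th term of (1.1) receives a weight $\omega_i>0$, the dual constraints become $q_i(z)\le\omega_i^2$. By Sard's theorem, for almost all $\omega$ the vector $(\omega_i^2)_{i\in I}$ is a regular value of $(q_i)_{i\in I}$ for every $I$. The active gradients are then linearly independent at every feasible point. So the multipliers $\lambda_i$ are unique, and (A2) holds.

**Theorem 5.1** *Under **(A2)**, the GT property holds if and only if the sum $\sum_{i\in I(z)}E_i$ is direct for every $z\in K$. In that case the optimal residual is a continuous piecewise linear function of $a$.*

**Proof.** Suppose that the sums are direct. Write $c=\sum_{i\in J}\lambda_iQ_iz$, with $J\subseteq I(z)$ and $\lambda_i>0$. The map $w\mapsto(Q_iw)_{i\in I(z)}$ is onto $\prod_{i\in I(z)}E_i$. Choose $w$ with $Q_iw=0$ for $i\in J$ and $Q_iw=-Q_iz$ for $i\in I(z)\setminus J$. For small $\varepsilon>0$, the point $z+\varepsilon w$ is feasible and has active set $J$. Thus $c\notin\mathcal F$.

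The nonzero residuals are $Z_iQ_i^+c_i$, where $c_i$ is the component of $c$ in the direct sum. There are finitely many such linear formulas, and uniqueness gives continuity.

Conversely, assume the GT property. Let $z\in K$ and $i\in I(z)$, and put $J=I(z)\setminus\{i\}$. For $c=\sum_{j\in J}Q_jz$, the unique optimal residual has $i$th block zero. Strict complementarity and Lemma 2.1(ii) give

$$q_i(z+w)<1\quad\text{for some }w\in W_{I(z)\setminus\{i\}}. \tag{5.1}$$

Moving $z$ along $W_{I(z)}$ enlarges its active set unless $W_{I(z)}=\{0\}$. It therefore suffices to treat an active set $I$ with $W_I=\{0\}$. By (5.1), no active set properly contains $I$. Hence the compact set $\Sigma=K\cap\{q_i=1,\ i\in I\}$ is open in $\{q_i=1,\ i\in I\}$.

Again by (5.1), each $W_{I\setminus\{i\}}$ is nonzero. Evaluating a linear relation on these spaces shows that the $Q_i$, $i\in I$, are linearly independent. So $I$ is saturated. Normalize $\sum_{i\in I}Q_i=\mathrm{Id}$, let $P_i$ project onto $W_{I\setminus\{i\}}$, and put $P_0=\mathrm{Id}-\sum_iP_i$. Lemma 3.1(i) gives

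$$q_i(z)=\|P_iz\|^2+q_i(P_0z),\qquad i\in I.$$

By (5.1), all $P_iz$ are nonzero on $\Sigma$. Suppose that $P_0\ne0$, and take a point maximizing $\|P_0z\|$ on $\Sigma$. We can increase $\|P_0z\|$ slightly and rescale each $P_iz$ to keep $q_i=1$. The new point lies in $\Sigma$, a contradiction. So $P_0=0$, and the spaces $E_i=\operatorname{range}P_i$ are independent. ∎

## 6 Examples

For matrices of location type, the exceptional set is either empty or contains a piece of a hypersurface. Here all the vectors $a_i$ are data, including those of terms that link two new facilities.

**Corollary 6.1** *Let $d\ge2$ and $A_i=\alpha_i\otimes I_d$ for column vectors $\alpha_i$, with no constraints. Choose $Z$ so that $Z_i=g_i^T\otimes I_d$. Exactly one of the following holds.*

*(i) There is a basis $\{g_i:i\in I\}$ such that every $g_j=\sum_{i\in I}\beta_{ji}g_i$ has $\sum_i|\beta_{ji}|\le1$. In this case the GT property holds.*

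*(ii) The data with no strictly complementary pair contain a piece of a smooth hypersurface.*

**Proof.** The condition in (i) says that the vectors $y_i$, $i\in I$, are free coordinates on $L$ and that the other ball constraints are redundant. Then $K$ is a product of balls, and Theorem 4.1 gives the GT property.

Suppose that (ii) fails. By Theorem 3.1, $K=K_I$ for a saturated set $I$, which we may take to consist of distinct vertices. Each $i\in I$ lies outside some facet $F$ of $\mathcal C$, so $W_F\subseteq E_i$ in the coordinates of Lemma 3.1. Now $\dim E_i=d$, and $\dim W_F$ is a positive multiple of $d$. Hence $Q_i$ is a multiple of $P_F$. Distinct vertices are not proportional, so the $E_i$ are independent. This gives (i). ∎

**Example 1.** For the single facility problem $\min\sum_i\omega_i\|x-p_i\|$ in dimension $d\ge2$, the only relation among the $g_i$ is $\sum_i\omega_ig_i=0$. Strict complementarity therefore holds for all positions $p_i$ if and only if one weight is at least the sum of the others. This is the hypothesis of Witzgall's majority theorem [20]. For all other weights, it fails on a hypersurface of positions.

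**Example 2.** Let $x,u_i,v_i\in\Re^p$ with $p\ge2$, and consider the refraction problem

$$\min_x\ \omega_1\sqrt{\|x-u_1\|^2+\|v_1\|^2}+\omega_2\sqrt{\|x-u_2\|^2+\|v_2\|^2}.$$

The dual constraints are $\|t\|^2+\|w_i\|^2\le\omega_i^2$, $i=1,2$. They form a saturated system, so the exceptional data have codimension at least two.

If $\omega_1=\omega_2=1$, these are the clique constraints of a cograph. Theorem 4.1(iii) becomes Heron's reflection formula

$$\sqrt{\|u_1-u_2\|^2+(\|v_1\|+\|v_2\|)^2}.$$

If $\omega_1>\omega_2$, take $v_2=0$, $v_1\neq0$ and

$$\frac{\|u_1-u_2\|}{\sqrt{\|u_1-u_2\|^2+\|v_1\|^2}}=\frac{\omega_2}{\omega_1}.$$

This is the critical angle of Snell's law. The unique solution is $x=u_2$. Its second residual vanishes, but the dual equation forces $\|y_2\|=1$. So the classes in Theorems 3.1 and 4.1 are different, and the GT property can be destroyed by an arbitrarily small change of weights.

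## 7 Conclusion

Under the rank condition (A1), a sum of Euclidean norms satisfies the Goldman–Tucker theorem for all data exactly when its dual feasible set is described by the cliques of a cograph. Under the uniqueness condition (A2), it does so exactly when simultaneously active dual constraints have independent ranges. In the first case the optimal value has a closed form, and in the second the optimal residual is piecewise linear. For every other family satisfying (A1) or (A2), a convergence theory covering all data must do without strict complementarity.

We have not classified the problems that violate both assumptions. Such a classification would have to include all centrally symmetric polytopes as well as the sets $K_G$. The case in which $a$ is restricted to a subspace, as when links between new facilities have no offsets, also remains open.
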